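\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{On steering linear systems by a constant feedback gain\\ or a fixed sliding surface}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper asks whether a linear system $\dot x=Ax+Bu$ with $n$ states and $m$ independent inputs can make a prescribed transfer in a prescribed time under a controller with constant parameters. It is proved that every nonzero state can be sent to every nonzero state by a constant linear feedback if and only if $\rank[B,\dots,A^{n-1}B]=n$ for even $n$, and $\rank[B,\dots,A^{n-3}B]=n$ for odd $n$. If the system is controllable, $m\ge2$ and the two states are linearly independent, the feedback can also be made stabilizing with any decay rate. The same method gives existence theorems for affine sliding surfaces of controllable systems under relay control with a sufficiently large gain. When the unactuated coordinates are prescribed at the final time, the criterion depends on the parity of $n-m$. Generic pairs of full states are joined by a sliding motion if and only if $\rank[B,AB]\ge m+2$; if also $n-m\ge3$, the sliding dynamics can be made exponentially stable. At the end of the paper the reaching phase is included for even $n-m$.
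\end{abstract}

\section{Introduction}

A common way to control a linear plant $\dot x=Ax+Bu$, $x\in R^n$, $u\in R^m$, is to switch the inputs on a fixed surface. For instance, one may take
\begin{equation}\label{relay}
u_i=-\alpha|x|\operatorname{sign}s_i(x),\quad i=\overline{1,m},\qquad s(x)=Cx-b .
\end{equation}
The closed loop is then discontinuous and is understood as a differential inclusion \cite{Filippov}. If $CB$ is the identity and $\alpha$ is large, a trajectory that has met the surface $s(x)=0$ stays on it. This sliding motion is determined by $C$ and $b$ alone. Classical design selects the surface by its asymptotic properties, for example by placing the eigenvalues of the sliding dynamics \cite{Utkin,AckermannUtkin}.

Fominyh \cite{Fominyh} proposed to select it for another purpose: the sliding motion from a given point must satisfy a terminal condition at a given time $T$. He reduced this problem to the minimization of a residual functional, studied the differential properties of that functional, and solved examples by descent. Whether a solution exists was explicitly left aside. The difficulty is that no function of time is at our disposal. The only unknowns are finitely many constants, and they enter through a matrix exponential.

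Behind this problem lies a basic question of linear control. Given nonzero states $x_0$ and $x_T$, is there a constant matrix $K$ with
\begin{equation}\label{static}
e^{T(A+BK)}x_0=x_T\;?
\end{equation}
Kalman's rank condition guarantees a transfer by an open-loop control. It also allows a constant gain to assign the spectrum \cite{Wonham}; Brockett \cite{Brockett} used this to obtain $e^{T(A+BK)}=E$. With a time-varying gain $K(t)$, every transition matrix with positive determinant is reachable. This was proposed in \cite{Brockett}, proved by Abdelgalil and Georgiou \cite{AG}, and extended to time-varying plants in \cite{LZT}. Polyakov and Krstic \cite{PK} reach the origin at a prescribed time by a static nonlinear feedback whose gain depends on the initial state. These results do not decide (\ref{static}), and to our knowledge it has not been decided before. With one input it is a system of $n$ transcendental equations in exactly $n$ unknowns.

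The main result of this paper is that Kalman's condition gives the answer in even dimension and does not in odd dimension. Let $\rank B=m$. Equation (\ref{static}) is solvable for all nonzero $x_0,x_T$ if and only if
\begin{equation}\label{crit}
\begin{aligned}
&\rank[B,AB,\dots,A^{n-1}B]=n&&\text{for even }n,\\
&\rank[B,AB,\dots,A^{n-3}B]=n&&\text{for odd }n .
\end{aligned}
\end{equation}
For a controllable system with $m\ge2$ and linearly independent $x_0,x_T$, exact steering can moreover be combined with any decay rate (Theorem \ref{th:static}).

The same method gives three existence theorems for the sliding problem. In each of them $(A,B)$ is controllable, $m<n$, the surface is any affine one transversal to $\im B$, and the gain $\alpha$ is sufficiently large.
\begin{itemize}
\item The $n-m$ unactuated coordinates can be sent to arbitrary values from every $x_0$ with $Ax_0\notin\im B$ if and only if $n-m$ is even or $\rank[B,\dots,A^{n-m-2}B]=n$ (Theorem \ref{th:partial}).
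\item Generic pairs of full states are joined by a sliding motion if and only if $\rank[B,AB]\ge m+2$. If also $n-m\ge3$, the sliding dynamics can have any decay rate (Theorem \ref{th:full}).
\item If $n-m$ is even and the reaching phase is allowed, control (\ref{relay}) steers every $x_0\notin\im B$ to every $x_T$ with $Ax_T\notin\im B$ (Theorem \ref{th:reach}).
\end{itemize}

The proofs take the closed-loop eigenvalues as unknowns and look for them near large points of the lattice $2\pi\mathrm i\mathbb Z/T$. This idea is due to Brownawell and Masser \cite{BM}, who used it to find complex solutions of systems of exponential equations; see also \cite{AKM}. A real gain needs a self-conjugate spectrum. So the leading terms have to be controlled along special directions, and in odd dimension one eigenvalue must be real, which is the source of the obstruction. We handle that eigenvalue with controllability subspaces in the sense of \cite{Wonham}.

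\section{Basic definitions and notations}

Put $|x|=\sum_i|x_i|$, and let $E$ be the identity matrix. Rows are identified with linear functionals. A matrix $[B,\dots,A^jB]$ with $j<0$ has rank zero. The coefficient of $\sigma^i$ in a polynomial $Q(\sigma)$ is denoted by $[Q]_i$. We use the entire functions
$$f_0(\lambda)=e^\lambda,\qquad f_1(\lambda)=\frac{e^\lambda-1}{\lambda}=\int_0^1e^{t\lambda}dt .$$
Each of them maps $R$ bijectively onto $(0,\infty)$ and equals $1$ at zero.

\begin{definition}
A \emph{pair} $(F,\G)$ consists of a linear operator $F$ on $R^d$ and a subspace $\G$ of dimension $q$. Its \emph{feedback class} is
$$\M=\M(F,\G)=\{M\mid \im(M-F)\subset\G\}.$$
The pair is \emph{controllable} if $\G+F\G+\dots+F^{d-1}\G=R^d$. It is \emph{exceptional} if $q=2$ and $\mathcal L=\G\cap F^{-1}\G$ is a line, that is, if $q=2$ and $\dim(\G+F\G)=3$.
\end{definition}

If $\G=\im G$, then $\M$ is the set of all matrices $F+GK$. The notions above do not change when $F$ is replaced by another element of $\M$. We need two classical facts.

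\emph{The Hautus test} \cite{Hautus}. The pair is controllable if and only if no nonzero complex row $\ell$ satisfies $\ell\G=0$ and $\ell F=\lambda\ell$ with $\lambda\in\mathbb C$. In that case $\im(F-\mu E)+\G=R^d$ for every real $\mu$.

\emph{Heymann's lemma} \cite{Heymann,Wonham}. If the pair is controllable and $0\ne g\in\G$, then there is $M\in\M$ such that $g,Mg,\dots,M^{d-1}g$ is a basis.

We call such $(M,g)$ a \emph{single-input reduction}. An \emph{output} of the reduction is a nonzero row $h$ with $hM^ig=0$ for $0\le i\le d-2$. The numbers $\zeta_i=hM^i\zeta$, $i=\overline{0,d-1}$, are the \emph{canonical coordinates} of a vector $\zeta$. In these coordinates $g$ spans the last axis, and the subclass $\M(M,Rg)\subset\M$ consists of the companion matrices $M_p$ of all real monic polynomials $p$ of degree $d$:
$$(M_p\zeta)_i=\zeta_{i+1}\quad(i\le d-2),\qquad (M_p\zeta)_{d-1}=-\sum_{i<d}[p]_i\zeta_i .$$

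For $\deg Q<d$ put $\langle Q,\zeta\rangle=\sum_i[Q]_i\zeta_i$. This equals $(Q(M_p)\zeta)_0$ for every $p$. Suppose that $p$ is a constant multiple of $p_1Q$, where $p_1$ is monic of degree $r\ge1$ (complex coefficients are allowed). Define $L\zeta=(\langle\sigma^iQ,\zeta\rangle)_{i=0}^{r-1}$. Since $p(M_p)=0$, we have $LM_p=M_{p_1}L$. Hence, for every entire $f$,
\begin{equation}\label{intertwine}
Lf(M_p)=f(M_{p_1})L .
\end{equation}

\section{Statement of the problem}

Consider the system
\begin{equation}\label{sys}
\dot x=Ax+Bu,\qquad x(0)=x_0,
\end{equation}
on a given interval $[0,T]$, $T>0$, where $\rank B=m\ge1$.

\medskip\noindent{\bf Problem 1.} Given nonzero $x_0$ and $x_T$, find a constant matrix $K$ satisfying (\ref{static}).\medskip

In the remaining problems $(A,B)$ is controllable and $d=n-m\ge1$. Choose coordinates $x=(v,y)$, $v\in R^m$, $y\in R^d$, in which (\ref{sys}) reads
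$$\dot v=A_{11}v+A_{12}y+u,\qquad \dot y=Gv+Fy .$$
We call $y$ the unactuated coordinates and write $x_0=(v_0,y_0)$, $x_T=(v_T,y_T)$. For $j\ge0$ we have
\begin{equation}\label{ranks}
\rank[B,AB,\dots,A^jB]=m+\rank[G,FG,\dots,F^{j-1}G].
\end{equation}
So the pair $(F,\G)$ with $\G=\im G$ is controllable, and $q=\rank[B,AB]-m$.

By a \emph{surface} we mean a set $Cx=b$, where $C$ is an $m\times n$ matrix with $\det CB\ne0$. We normalize it by $CB=E$, so that
$$s(x)=Cx-b=v-Ky-b .$$
Solutions of (\ref{sys}), (\ref{relay}) are absolutely continuous solutions of the inclusion
\begin{equation}\label{incl}
\dot x\in Ax-\alpha|x|\,B\operatorname{Sign}s(x),\qquad x(0)=x_0,
\end{equation}
where $\operatorname{Sign}$ acts componentwise and $\operatorname{Sign}0=[-1,1]$.

\medskip\noindent{\bf Problem 2.} Given $x_0$ and $y_T$, find a surface and a gain $\alpha$ such that a solution of (\ref{incl}) lies on the surface for $t\in[0,T]$ and satisfies $y(T)=y_T$.

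\medskip\noindent{\bf Problem 3.} The same, with the terminal condition $x(T)=x_T$.

\medskip\noindent{\bf Problem 4.} The same as Problem 3, but $x_0$ need not lie on the surface. The solution has to reach the surface before the time $T$ and then stay on it.\medskip

Problems 2 and 3 are the problem of \cite{Fominyh} for two natural sets of fixed terminal coordinates, with all parameters of the surface free.

\section{Reduction to a matrix equation}

Rescaling time replaces $A$ by $TA$ and $u$ by $Tu$, and it preserves all the ranks above. So in the proofs we take $T=1$. Let $c(K)$ be the largest absolute value of an entry of $CA$.

\begin{lemma}\label{lem:relay}
Let $\alpha>c(K)$. Then (\ref{incl}) has a unique solution on $[0,1]$, and it depends continuously on $(K,b)$. Along it each $|s_i|$ is nonincreasing, and $\frac{d}{dt}|s_i|\le-(\alpha-c(K))|x|$ almost everywhere where $s_i\ne0$.
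\end{lemma}

\begin{proof}
We have $\dot s=CAx+u$ and $|(CAx)_i|\le c(K)|x|$. This gives the inequality, so a component $s_i$ that has vanished stays zero. While the set of vanishing components is fixed, $u_i=-(CAx)_i$ for these components and $u_i=\pm\alpha|x|$ for the others. These values are admissible in (\ref{incl}) and give a Lipschitz equation. The set changes at most $m$ times, which proves existence and uniqueness. The right-hand side of (\ref{incl}) has convex values, linear growth and a closed graph in $(x,K,b)$. Hence the solutions for convergent parameters are precompact, and their limits are solutions \cite{Filippov}. Uniqueness now gives continuity.
\end{proof}

Put
\begin{equation}\label{data}
\xi=Gv_0+Fy_0,\qquad \omega=Gv_T+Fy_T,\qquad \eta=y_T-y_0,\qquad M=F+GK .
\end{equation}
Note that $\xi=0$ exactly when $Ax_0\in\im B$. Any motion on a surface through $x_0$ satisfies $\dot y=\xi+M(y-y_0)$, so $y(1)-y_0=f_1(M)\xi$. By Lemma \ref{lem:relay}, this motion is the solution of (\ref{incl}) for every $\alpha>c(K)$. Thus Problem 2 is equivalent to the equation
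\begin{equation}\label{main}
f(M)\xi=\eta,\qquad M\in\M,
\end{equation}
with $f=f_1$. Problem 1 is the same equation with $f=f_0$, the pair $(A,\im B)$, and $\xi=x_0$, $\eta=x_T$.

Problem 3 requires in addition that $K\eta=v_T-v_0$. So it implies
\begin{equation}\label{main2}
f_1(M)\xi=\eta,\qquad M\eta=\omega-\xi,\qquad M\in\M .
\end{equation}
Conversely, let (\ref{main2}) hold and $\eta\ne0$. Then $K\eta-(v_T-v_0)\in\ker G$. This discrepancy is removed by adding to $K$ a matrix with values in $\ker G$, which does not change $M$. So for $\eta\neq0$ Problem 3 is equivalent to (\ref{main2}).

\section{Solvability of the matrix equation in a particular case}

In this section and the next, $(F,\G)$ is an arbitrary controllable pair on $R^d$. We call the data of (\ref{main}) \emph{proper} if $\xi\ne0$ and either $f=f_1$, or $f=f_0$ and $\eta\ne0$.

Let $d=2r$, and work in the canonical coordinates of a single-input reduction. Fix distinct positive integers $n_1,\dots,n_r$ and put $\theta_j=2\pi\mathrm i\,n_j$. For a large integer $N$ we look for the eigenvalues $\lambda_j,\bar\lambda_j$ in the form
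\begin{equation}\label{ansatz}
\lambda_j=N\theta_j+\ln\varepsilon_N+z_j,\qquad j=\overline{1,r},
\end{equation}
where $\varepsilon_N>0$ and $\ln\varepsilon_N=O(\ln N)$. All estimates below are for $N\to\infty$ and are uniform for $z$ in a compact subset of $\mathbb C^r$. In particular, the $d$ numbers $\lambda_j,\bar\lambda_j$ are distinct and nonzero for large $N$. Put
$$P(\sigma)=\prod_{j=1}^r\Big(1-\frac\sigma{\lambda_j}\Big)\Big(1-\frac\sigma{\bar\lambda_j}\Big),\qquad P_j(\sigma)=\frac{P(\sigma)}{1-\sigma/\lambda_j},$$
and let $p$ be the monic multiple of $P$. By (\ref{intertwine}), the functionals $\langle P_j,\cdot\rangle$ and their conjugates form a basis of left eigenvectors of the real matrix $M_p$. So $M_p$ solves (\ref{main}) if and only if
\begin{equation}\label{eig}
f(\lambda_j)\langle P_j,\xi\rangle=\langle P_j,\eta\rangle,\qquad j=\overline{1,r}.
\end{equation}

Since $\lambda_j/N\to\theta_j$ and $\bar\theta_j=-\theta_j$, we have
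$$P_j(N\sigma)\longrightarrow\Big(1+\frac\sigma{\theta_j}\Big)\prod_{i\ne j}\Big(1+\frac{\sigma^2}{|\theta_i|^2}\Big)=:\sum_{k=0}^{d-1}c_{jk}\sigma^k .$$
For even $k$ the number $c_{jk}$ is positive and does not depend on $n_j$, and $c_{j,k+1}=c_{jk}/\theta_j$. So \emph{none} of these coefficients vanishes. Define the \emph{order} of a nonzero vector as the index of its first nonzero canonical coordinate, and give the zero vector the order $\infty$. If $\zeta$ has finite order $k$, then
\begin{equation}\label{asym}
\langle P_j,\zeta\rangle=N^{-k}\big(c_{jk}\zeta_k+o(1)\big).
\end{equation}

\begin{theorem}\label{th:even}
Let $d$ be even and the data be proper. Then equation (\ref{main}) is solvable. Moreover:

a) there are a compact set $\mathcal K\subset\M$ and $\delta>0$ such that, for every continuous $\Delta:\mathcal K\to R^d$ with $|\Delta|\le\delta$, the equation $f(M)\xi=\eta+\Delta(M)$ has a solution in $\mathcal K$;

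b) if $f=f_0$ and an output $h$ of some single-input reduction satisfies $h\xi\ne0$, $h\eta\ne0$, then the real parts of all eigenvalues of the solution can be made arbitrarily close to $\ln|h\eta/h\xi|$.
\end{theorem}

\begin{proof}
Let $k$ and $l$ be the orders of $\xi$ and $\eta$. By (\ref{asym}), $\langle P_j,\xi\rangle\ne0$ for large $N$. So (\ref{eig}) takes the form $e^{\lambda_j}=R_j$, where
$$R_j=\frac{\langle P_j,\eta\rangle}{\langle P_j,\xi\rangle}\quad\text{if }f=f_0,\qquad
R_j=1+\lambda_j\frac{\langle P_j,\eta\rangle}{\langle P_j,\xi\rangle}\quad\text{if }f=f_1 .$$
We first show that $n_j$ and $\varepsilon_N$ can be chosen so that
\begin{equation}\label{R}
R_j=\varepsilon_N\big(\rho_j+o(1)\big)\quad\text{with constants }\rho_j\ne0 .
\end{equation}
For finite $l$ put $\kappa_j=c_{jl}\eta_l/(c_{jk}\xi_k)\ne0$. If $f=f_0$, then (\ref{R}) holds with $\varepsilon_N=N^{k-l}$ and $\rho_j=\kappa_j$. For $f=f_1$ there are five cases.

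1) If $l\le k$, take $\varepsilon_N=N^{k+1-l}$. Then $\rho_j=\theta_j\kappa_j$.

2) If $l>k+1$ (including $\eta=0$), take $\varepsilon_N=1$. Then $\rho_j=1$.

3) If $l=k+1$ and $k$ is odd, take $\varepsilon_N=1$. Then
$$\rho_j=1+\theta_j\kappa_j=1-|\theta_j|^2\,\frac{c_{j,k+1}\,\eta_l}{c_{j,k-1}\,\xi_k}.$$
The last fraction is nonzero and does not depend on $n_j$. So $\rho_j$ is a nonconstant rational function of $(n_1,\dots,n_r)$, and we can choose these integers with all $\rho_j\ne0$.

4) If $l=k+1$, $k$ is even and $\eta_l\ne-\xi_k$, take $\varepsilon_N=1$. Then $\rho_j=1+\eta_l/\xi_k$.

5) Let $l=k+1$, $k$ be even and $\eta_l=-\xi_k$. Take $\varepsilon_N=(\ln N)/N$, so that $\re\lambda_j=-(1+o(1))\ln N$. From $P=(1-\sigma/\lambda_j)P_j$ we get $\lambda_j[P]_l=\lambda_j[P_j]_l-[P_j]_k$. Since $[P_j]_i=O(N^{-i})$, it follows that
$$\langle P_j,\xi\rangle+\lambda_j\langle P_j,\eta\rangle=-\xi_k\lambda_j[P]_l+O(N^{-k-1}).$$
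Now expand
$$P=\prod_i\Big(1-\frac{2\re\lambda_i}{|\lambda_i|^2}\,\sigma+\frac{\sigma^2}{|\lambda_i|^2}\Big).$$
As $l$ is odd, each contribution to $[P]_l$ contains an odd number of linear terms. Those with at least three are $O(N^{-k-4}\ln^3N)$. Those with exactly one give
$$[P]_l=(\beta+o(1))N^{-k-2}\ln N,\qquad \beta=2\sum_i\frac{c_{ik}}{|\theta_i|^2}>0 .$$
So (\ref{R}) holds with $\rho_j=-\theta_j\beta/c_{jk}$.

Choose $z_j^*$ with $e^{z_j^*}=\rho_j$, and let $D=\{z\mid |z_j-z_j^*|\le1,\ j=\overline{1,r}\}$. Using the principal logarithm, put
$$\Phi_j(z)=z_j^*+\operatorname{Log}\frac{R_j}{\varepsilon_N\rho_j}.$$
By (\ref{R}), for large $N$ the map $\Phi$ is continuous on $D$, and it converges uniformly to the constant $z^*$. By Brouwer's theorem it has a fixed point. At that point $e^{\lambda_j}=\varepsilon_Ne^{z_j}=R_j$, because $e^{N\theta_j}=1$. This proves solvability.

For a), fix $N$ such that $|\Phi_j-z_j^*|\le1/2$ on $D$ for all $j$, and put $\mathcal K=\{M_p\mid z\in D\}$. Replacing $\eta$ by $\eta+\Delta(M_p)$ changes each $R_j$ by $O(\delta)$. For small $\delta$ the modified map still sends $D$ continuously into itself, so it has a fixed point.

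For b), use the given reduction. Then $k=l=0$, $\varepsilon_N=1$ and $\rho_j=h\eta/h\xi$. The fixed points tend to $z^*$, so $\re\lambda_j\to\ln|\rho_j|$.
\end{proof}

\section{Solvability of the matrix equation in a more general case}

In odd dimension we split off one real eigenvalue and apply Theorem \ref{th:even} on a hyperplane. Let $h$ be a row with $h\G\ne0$, and put $H=\ker h$. Choose $g\in\G$ with $hg\ne0$. The operator
\begin{equation}\label{Fh}
F_h=F-\frac{g\,hF}{hg}
\end{equation}
belongs to $\M$ and takes values in $H$. We call $h$ \emph{admissible} if the pair $(F_h|_H,\G\cap H)$ is controllable on $H$. The feedback class of this pair does not depend on $g$. We denote it by $\M_H$.

\begin{lemma}\label{lem:hyp}
Let $q\ge2$.

a) All rows outside a proper algebraic subset are admissible.

b) If $\xi\ne0$ and no admissible row annihilates $\xi$, then the pair is exceptional and $\xi\in\mathcal L$.

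c) Every admissible row is an output of a single-input reduction.
\end{lemma}

\begin{proof}
Let $Z$ be the Zariski closure of the set of complex rows $\ell(t_1F+t_2E)$, where $\ell\G=0$ and $t_1,t_2\in\mathbb C$. It is the closure of a polynomial image of $\mathbb C^{d-q+2}$, so it is irreducible. The parametrization is invariant under $(\ell,t_1,t_2)\mapsto(t\ell,t_1/t,t_2/t)$. Hence $\dim Z\le d-q+1\le d-1$.

We claim that every inadmissible real row $h$ lies in $Z$. This is clear if $h\G=0$. Otherwise the Hautus test gives a nonzero complex functional $\ell$ on $H$ that vanishes on $\G\cap H$ and satisfies $\ell F_h=\lambda\ell$ on $H$. Extend it by $\ell g=0$. Then $\ell\G=0$, and $\ell(F-\lambda E)$ vanishes on $H$, so it equals $ch$ for some $c$. Here $c\ne0$, because $(F,\G)$ is controllable. The claim and a) follow.

In b), $Z$ contains the complex hyperplane of rows annihilating $\xi$. By irreducibility and the dimension bound, $Z$ equals this hyperplane and $q=2$. The real vectors annihilated by all of $Z$ form the subspace $\G\cap F^{-1}\G$. So this subspace is $R\xi$.

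For c), take a single-input reduction $(\hat M,g_1)$ on $H$ and put $g_i=\hat M^{i-1}g_1$. Define $M\in\M$ by $Mg_i=g_{i+1}$ for $i\le d-2$, $Mg_{d-1}=\hat Mg_{d-1}+g$ and $Mg=Fg$. The vectors $M^ig_1$, $i\le d-2$, span $H$, and $M^{d-1}g_1\notin H$. So $(M,g_1)$ is a reduction with output $h$.
\end{proof}

We now describe the splitting. Let $h$ be admissible and $\mu\in R$. The Hautus test on $H$ and the equality $H+\G=R^d$ give
\begin{equation}\label{onto}
(F-\mu E)H+\G=R^d .
\end{equation}
So there is a vector $a$ with $ha=1$ and $(F-\mu E)a\in\G$. Fix a single-input reduction on $H$ with output $w$. Let $\nu\in H$ have the canonical coordinates $(1,\mu,\dots,\mu^{d-2})$. Then $w\nu=1$ and $(F-\mu E)\nu\in\G$. For any real $\tau$ and any $\hat M\in\M_H$, the conditions
\begin{equation}\label{split}
M|_H=\hat M,\qquad Ma_\tau=\mu a_\tau,\qquad\text{where }a_\tau=a+\tau\nu,
\end{equation}
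define an element $M$ of $\M$.

\begin{theorem}\label{th:odd}
Let $d$ be odd and the data be proper.

a) If $q=1$, equation (\ref{main}) is unsolvable for a nonempty open set of pairs $(\xi,\eta)$.

b) If $q\ge2$, it is unsolvable if and only if $(F,\G)$ is exceptional, $\xi\in\mathcal L$ and $\eta=-c\xi$ with $c\ge0$.

c) It is solvable for all proper data if and only if $\G+F\G+\dots+F^{d-3}\G=R^d$ (for $d=1$ the sum is zero).
\end{theorem}

\begin{proof}
a) In canonical coordinates, $\M$ consists of the companion matrices. Write $\mathbf e=(1,0,\dots,0)^\top$ in any dimension. We show that (\ref{main}) is unsolvable near $(\mathbf e,-\mathbf e)$. Otherwise there is a sequence of triples $(\xi,\eta,p)$ with $\xi\to\mathbf e$, $\eta\to-\mathbf e$ and $f(M_p)\xi=\eta$. Pass to a subsequence along which $r\ge0$ roots of $p$ tend to zero and the others stay away from zero.

If $r\ge1$, let $p_1$ be the monic factor of $p$ formed by these $r$ roots. If $r=0$, let $p_1=\sigma-\mu$, where $\mu$ is a real root of $p$; it exists because $d$ is odd. In both cases let $Q$ be the quotient $p/p_1$, normalized by $Q(0)=1$. Its roots stay away from zero, so its coefficients are bounded. Hence the map $L$ in (\ref{intertwine}) satisfies
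$$L\xi\to\mathbf e,\qquad L\eta\to-\mathbf e,\qquad f(M_{p_1})L\xi=L\eta .$$
For $r=0$ this contradicts $f(\mu)>0$. For $r\ge1$ the matrix $M_{p_1}$ tends to $M_{\sigma^r}$, which annihilates $\mathbf e$. In the limit we get $f(0)\mathbf e=-\mathbf e$, again a contradiction.

b) Suppose first that $\eta$ is not of the form $-c\xi$ with $c\ge0$. The rows with $h\xi>0$ and $h\eta>0$ form a nonempty open set. By Lemma \ref{lem:hyp}\,a), one of them is admissible. Normalize it by $h\xi=1$, and choose $\mu$ with $f(\mu)=h\eta$. The vectors
\begin{equation}\label{hats}
\hat\xi=\xi-a_\tau,\qquad \hat\eta=\eta-f(\mu)a_\tau
\end{equation}
lie in $H$, and $w\hat\eta/w\hat\xi\to f(\mu)$ as $\tau\to\infty$. In particular, both are nonzero for large $\tau$. Since $\dim H$ is even, Theorem \ref{th:even} gives $\hat M\in\M_H$ with $f(\hat M)\hat\xi=\hat\eta$. Then (\ref{split}) solves (\ref{main}).

Now let $\eta=-c\xi$, $c\ge0$. Unless the pair is exceptional and $\xi\in\mathcal L$, Lemma \ref{lem:hyp}\,b) gives an admissible $h$ with $\xi,\eta\in H$. Apply Theorem \ref{th:even} on $H$, and extend the solution by (\ref{split}) with any $\mu$ and $\tau$.

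Finally, let the pair be exceptional, $\xi\in\mathcal L$ and $f(M)\xi=-c\xi$ for some $M\in\M$. Let $W$ be the smallest $M$-invariant subspace containing $\xi$. Both $\xi$ and $M\xi$ lie in the plane $\G$. So either $W=R\xi$, or $W\supset\G$ and then $W=R^d$ by controllability. In both cases $\dim W$ is odd, and $M|_W$ has a real eigenvalue $\mu$. But $f(M)=-cE$ on $W$, which contradicts $f(\mu)>0$.

c) Put $r_j=\dim(\G+\dots+F^{j-1}\G)$, with $r_j=0$ for $j\le0$. For $j\ge1$ the increments $r_j-r_{j-1}$ do not increase, and they are positive until $r_j$ reaches $d$. If $q=1$, then $r_j\le j$ for $j\ge0$. If the pair is exceptional, then $r_j\le j+1$. In both cases $r_{d-2}<d$. In the remaining cases either $r_1\ge3$, or $r_2=4$ and $d\ge5$, so $r_{d-2}=d$. Now c) follows from a) and b).
\end{proof}

We can now answer Problems 1 and 2.

\begin{theorem}\label{th:static}
Let $T>0$.

a) Problem 1 is solvable for all nonzero $x_0,x_T$ if and only if condition (\ref{crit}) holds.

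b) Let $(A,B)$ be controllable, $m\ge2$, and $x_0,x_T$ be linearly independent. Then for any $\gamma\in R$ and $\epsilon>0$ there is a solution $K$ of Problem 1 such that all eigenvalues of $A+BK$ satisfy $|\re\lambda-\gamma|<\epsilon$.
\end{theorem}

\begin{proof}
a) If $(A,B)$ is not controllable, take a row $\ell\neq0$ with $\ell B=0$ and $\ell A=\lambda\ell$. Every solution satisfies $\ell x_T=e^\lambda\ell x_0$. When $\ell x_0\ne0$, this fails for at least one of the targets $\pm x_0$. Condition (\ref{crit}) also fails in this case. For a controllable pair, apply Theorems \ref{th:even} and \ref{th:odd}\,c).

b) By linear independence and Lemma \ref{lem:hyp}\,a), there is an admissible $h$ with $hx_0=1$, $hx_T>0$ and $\mu=\ln(hx_T)$ as close to $\gamma$ as we wish. If $n$ is even, apply Lemma \ref{lem:hyp}\,c) and Theorem \ref{th:even}\,b). If $n$ is odd, use (\ref{split}) and (\ref{hats}). One eigenvalue is $\mu$. By Theorem \ref{th:even}\,b), the real parts of the others can be made arbitrarily close to $\ln|w\hat\eta/w\hat\xi|$, and this number tends to $\mu$ as $\tau\to\infty$.
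\end{proof}

\begin{theorem}\label{th:partial}
Let $(A,B)$ be controllable, $m<n$ and $T>0$. Problem 2 is solvable for all $y_T$ and all $x_0$ with $Ax_0\notin\im B$ if and only if $n-m$ is even or $\rank[B,AB,\dots,A^{n-m-2}B]=n$. If $n-m$ is odd and $\rank[B,AB]=m+1$, it is unsolvable for a nonempty open set of data.
\end{theorem}

\begin{proof}
By the Hautus test, the matrix $[G,F]$ has rank $d$. So the linear map $(x_0,y_T)\mapsto(\xi,\eta)$ is onto. Apply Theorems \ref{th:even} and \ref{th:odd} with $f=f_1$, together with (\ref{ranks}).
\end{proof}

\begin{remark}
If $Ax_0\in\im B$, every sliding motion from $x_0$ is constant, so the restriction on $x_0$ is necessary. Linear independence cannot be dropped from Theorem \ref{th:static}\,b) either: if $x_T=cx_0$ with $|c|\ge1$, then $c$ is an eigenvalue of $e^{T(A+BK)}$, and no solution is stabilizing.
\end{remark}

\noindent{\bf Example 1.} For a chain of integrators $\varphi^{(n)}=u$ with even $n$, any nonzero Cauchy data at $0$ and at $T$ are joined by a solution of some real homogeneous equation of order $n$ with constant coefficients. For odd $n$ this is false for all data near $(1,0,\dots,0)$ and $(-1,0,\dots,0)$. The system $\ddot\varphi=u_1$, $\dot\psi=u_2$ is exceptional. For it, Problem 1 is unsolvable exactly when $\varphi=\dot\varphi=0$ at both ends and $\psi(0)\psi(T)<0$.

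\section{Sliding motion between two given points}

System (\ref{main2}) contains one more linear condition than (\ref{main}). After a single-input reduction it becomes one scalar condition, which we satisfy by varying a parameter.

\begin{lemma}\label{lem:par}
Let $d$ be even, and let $\xi,\omega,\eta\in R^d$ depend continuously on $\tau$ in a compact interval $I$. Suppose that on $I$
$$\eta_{i+1}=\omega_i-\xi_i\quad(0\le i\le d-2),\qquad \xi_0\omega_0\ne0,$$
and that $\eta_0$ has opposite signs at the ends of $I$. Then for every $\epsilon>0$ there are $\tau\in I$ and a real companion matrix $M_p$ such that, at this $\tau$,
$$f_1(M_p)\xi=\eta,\qquad M_p\eta=\omega-\xi,$$
and the real parts of all eigenvalues of $M_p$ are within $\epsilon$ of $\ln|\omega_0/\xi_0|$.
\end{lemma}

\begin{proof}
We may assume that $\eta_0<0$ at the left end. Use (\ref{ansatz}) with $\varepsilon_N=1$. Let $z^*(\tau)$ be a continuous complex logarithm of $\omega_0/\xi_0$. Let $D$ be a closed polydisc containing all points $(z^*(\tau),\dots,z^*(\tau))$ in its interior. On $D\times I$ put
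\begin{align*}
\Phi_j&=z^*(\tau)+\operatorname{Log}\frac{\xi_0\langle P_j,\omega\rangle}{\omega_0\langle P_j,\xi\rangle},\\
\Lambda&=\sum_{i<d}[P]_i\eta_i+[P]_d(\omega_{d-1}-\xi_{d-1}).
\end{align*}
Then $\Phi_j=z^*(\tau)+O(1/N)$ and $\Lambda=\eta_0+O(1/N)$ uniformly. Let $\mathrm{pr}_I$ be the nearest-point projection onto $I$. For large $N$ the map $(z,\tau)\mapsto(\Phi,\mathrm{pr}_I(\tau-\Lambda))$ sends $D\times I$ continuously into itself, so it has a fixed point. The signs of $\Lambda$ at the ends of $I$ show that $\tau$ is interior there. Hence $\Lambda=0$.

The first $d-1$ coordinates of $M_p\eta-(\omega-\xi)$ vanish by assumption, and the last one equals $-p(0)\Lambda=0$. The equations $z_j=\Phi_j$ give $e^{M_p}\xi=\omega$ by (\ref{eig}). Since $M_p$ is invertible, $f_1(M_p)\xi=M_p^{-1}(\omega-\xi)=\eta$. Finally, $\re\lambda_j=\re z^*(\tau)+O(1/N)$.
\end{proof}

\begin{theorem}\label{th:full}
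Let $(A,B)$ be controllable, $m<n$ and $T>0$.

a) If $\rank[B,AB]=m+1$, the pairs $(x_0,x_T)$ for which Problem 3 is solvable form a set of measure zero.

b) If $\rank[B,AB]\ge m+2$, Problem 3 is solvable for all pairs outside a proper algebraic subset of $R^{2n}$. If also $n-m\ge3$, then for each such pair and each $\gamma>0$ the surface can be chosen so that all eigenvalues of the sliding dynamics $F+GK$ satisfy $\re\lambda<-\gamma$.
\end{theorem}

\begin{proof}
a) Here $q=1$ and $\dim\M=d$. Fix $x_0$. The affine map $x_T\mapsto(\eta,G(v_T-v_0))$ is onto the space $R^d\times\G$ of dimension $d+1$. For a solvable pair its value equals $(f_1(M)\xi,(M-F)f_1(M)\xi)$ for some $M\in\M$. So this value lies in a smooth image of $\M$, which is a null set. The set of solvable pairs is $\sigma$-compact, and Fubini's theorem applies.

b) \emph{Step 1: the generic condition.} The linear map $(x_0,x_T)\mapsto(\xi,\omega,\eta)$ given by (\ref{data}) has the image
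$$\mathcal D=\{(\xi,\omega,\eta)\mid \omega-\xi-F\eta\in\G\},$$
because $\rank[G,F]=d$. So it suffices to solve (\ref{main2}) outside a proper algebraic subset of $\mathcal D$; the condition $\eta\ne0$ will be among those imposed. Neither $\mathcal D$ nor (\ref{main2}) changes when $F$ is replaced by another element of $\M$. By Heymann's lemma we may therefore assume that $(F,Rg)$ is controllable for some $g\in\G$. Fix $\tilde g\in\G\setminus Rg$ and put $\mathcal P=\operatorname{span}(g,\tilde g)$.

For a row $h$ with $hg\ne0$, define $F_h$ by (\ref{Fh}) and put
$$g_1(h)=\tilde g-\frac{h\tilde g}{hg}\,g,\qquad g_i(h)=F_h^{\,i-1}g_1(h).$$
Let $\mathcal H$ be the set of those $h$ for which $g_1,\dots,g_{d-1}$ form a basis of $H=\ker h$. These are the rows with $hg\ne0$ that are admissible for $(F,\mathcal P)$. So $\mathcal H$ is Zariski open, and it is nonempty by Lemma \ref{lem:hyp}\,a). For $h\in\mathcal H$ let $w_h$ be the row that vanishes on $g,g_1,\dots,g_{d-2}$ and equals $1$ on $g_{d-1}$. It is rational in $h$, and its restriction to $H$ is an output of the reduction $(F_h|_H,g_1)$.

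Let $d\ge3$. We claim that outside a proper algebraic subset of $\mathcal D$ the vectors $\eta,\omega$ are linearly independent and there is $h\in\mathcal H$ with
\begin{equation}\label{gen}
h\eta=h\omega=0,\qquad h\xi\ne0,\qquad w_h\eta\ne0,\qquad w_h\omega\ne0 .
\end{equation}
Indeed, take $h^0\in\mathcal H$. Choose independent $\eta^0,\omega^0\in\ker h^0$ on which $w_{h^0}$ does not vanish, and then $\xi^0\in\omega^0-F\eta^0+\G$ with $h^0\xi^0\ne0$. Take rows $h^1,h^2$ dual to $\eta^0,\omega^0$. The equations $h\eta=h\omega=0$ determine a row $h=h^0+t_1h^1+t_2h^2$ that is rational on $\mathcal D$ and equals $h^0$ at $(\xi^0,\omega^0,\eta^0)$. All other requirements follow from the nonvanishing of finitely many rational functions that are defined and nonzero at this point. The claim follows.

\emph{Step 2: even $d$.} We need a row $h\in\mathcal H$ with
\begin{equation}\label{geneven}
h\eta=0,\qquad w_h\eta\ne0,\qquad h\xi\ne0,\qquad h\omega\ne0,\qquad h(\omega-\xi)\ne0 .
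\end{equation}
If $d\ge4$, take the row from (\ref{gen}) and add a small multiple of a row that annihilates $\eta$ but not $\omega$. This also gives $|h\omega/h\xi|<e^{-\gamma}$. If $d=2$, then $\mathcal D=R^6$, and the row $h\zeta=\det(\eta,\zeta)$ works whenever it is nonzero on $g$, $\xi$, $\omega$ and $\omega-\xi$. This again excludes only a proper algebraic subset.

Put $h_\tau=h+\tau\tilde h$, where $\tilde h\eta=1$, and write $g_i=g_i(h_\tau)$. Since $w_h\eta\ne0$, the vectors $g_1,\dots,g_{d-2},\eta,g$ form a basis for $\tau=0$, and hence for small $\tau$. Define a continuous family $M_\tau\in\M$ by
$$M_\tau g_i=g_{i+1}\quad(i\le d-2),\qquad M_\tau\eta=\omega-\xi,\qquad M_\tau g=Fg .$$
At $\tau=0$ the vector $\eta-(w_h\eta)g_{d-1}$ lies in the span of $g_1,\dots,g_{d-2}$, so $M_0$ maps it into $H$. Therefore
$$(w_h\eta)\,hM_0g_{d-1}=h(\omega-\xi)\ne0 .$$
It follows that, for small $\tau$, $(M_\tau,g_1)$ is a single-input reduction with output $h_\tau$. In its canonical coordinates $\eta_0=\tau$ and $\xi_0\omega_0\ne0$. The equality $M_\tau\eta=\omega-\xi$ gives $\eta_{i+1}=\omega_i-\xi_i$ for $i\le d-2$. Lemma \ref{lem:par}, applied on a short interval around zero, gives a solution of (\ref{main2}). For $d\ge4$ it also gives $\re\lambda<-\gamma$.

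\emph{Step 3: odd $d$.} Take the row from (\ref{gen}) and normalize it by $h\xi=1$. For real $\mu$ put $\phi=f_1(\mu)$. As $\mu\to-\infty$, the numbers $e^\mu$, $\phi$ and $e^\mu/\phi$ tend to zero. The vectors $\xi,\omega,\eta$ are linearly independent, so there are rows $h_\mu\to h$ with
$$h_\mu\xi=1,\qquad h_\mu\omega=e^\mu,\qquad h_\mu\eta=\phi .$$
For large $|\mu|$ we have $h_\mu\in\mathcal H$. Put $w=w_{h_\mu}$ and
$$\kappa=\frac{w(\phi\omega-e^\mu\eta)}{w(\phi\xi-\eta)} .$$
The denominator tends to $-w_h\eta\ne0$, and $\kappa/\phi\to-w_h\omega/w_h\eta\ne0$. So we can fix $\mu<-\gamma$ with $0<|\kappa|<e^{-\gamma}$. From now on $H=\ker h_\mu$, with the reduction $(F_{h_\mu}|_H,g_1(h_\mu))$.

By (\ref{onto}) for the pair $(F,\mathcal P)$, there is a vector $a$ with $h_\mu a=1$ and
$$(\omega-\xi-F\eta)+\phi(F-\mu E)a\in\mathcal P .$$
In particular, $(F-\mu E)a\in\G$. Define $\nu$ and $a_\tau$ as in (\ref{split}); here $(F-\mu E)\nu\in\mathcal P$. The vectors
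$$\hat\xi=\xi-a_\tau,\qquad \hat\omega=\omega-e^\mu a_\tau,\qquad \hat\eta=\eta-\phi a_\tau$$
lie in $H$. Since $e^\mu-1=\mu\phi$, we have
$$\hat\omega-\hat\xi-F\hat\eta=(\omega-\xi-F\eta)+\phi(F-\mu E)a_\tau\in\mathcal P .$$
Hence $\hat\omega-\hat\xi-F_{h_\mu}\hat\eta\in\mathcal P\cap H=Rg_1$. In canonical coordinates on $H$ this says that $\hat\eta_{i+1}=\hat\omega_i-\hat\xi_i$ for $i\le d-3$.

The function $\hat\eta_0=w\hat\eta$ is affine in $\tau$ with slope $-\phi\ne0$. At its zero,
\begin{align*}
\phi\hat\xi_0&=w(\phi\hat\xi-\hat\eta)=w(\phi\xi-\eta),\\
\phi\hat\omega_0&=w(\phi\hat\omega-e^\mu\hat\eta)=w(\phi\omega-e^\mu\eta).
\end{align*}
So both numbers are nonzero there, and $\hat\omega_0/\hat\xi_0=\kappa$. Apply Lemma \ref{lem:par} in dimension $d-1$ on a short interval around this zero. It gives $\tau$ and $\hat M\in\M_H$ with $f_1(\hat M)\hat\xi=\hat\eta$, $\hat M\hat\eta=\hat\omega-\hat\xi$, and $\re\lambda<-\gamma$ for all eigenvalues of $\hat M$. The operator (\ref{split}) then satisfies
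$$f_1(M)\xi=\hat\eta+\phi a_\tau=\eta,\qquad M\eta=\hat\omega-\hat\xi+(e^\mu-1)a_\tau=\omega-\xi .$$
Its remaining eigenvalue is $\mu<-\gamma$. The theorem is proved.
\end{proof}

\section{Steering with the reaching phase included}

By Theorem \ref{th:full}\,a), a system with one input cannot slide between two generic points. If $x_0$ may lie off the surface, the surface has more freedom, and in even dimension $n-m$ this is enough.

\begin{theorem}\label{th:reach}
Let $(A,B)$ be controllable, $n-m$ be positive and even, and $T>0$. Let $x_0\notin\im B$ and $Ax_T\notin\im B$. Then for every sufficiently large $\alpha$ there is a surface solving Problem 4.
\end{theorem}

\begin{proof}
The assumptions mean that $y_0\ne0$ and $\omega\ne0$. For $M\in\M$ put $K=G^+(M-F)$, where $G^+$ is the pseudoinverse, and take $s(x)=v-v_T-K(y-y_T)$. Along the solution of (\ref{incl}),
\begin{equation}\label{yeq}
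\dot y=\omega+M(y-y_T)+Gs(x).
\end{equation}
By variation of constants, $y(1)=y_T$ if and only if
\begin{equation}\label{pert}
f_1(-M)\omega=\eta+\Delta_\alpha(M),\qquad \Delta_\alpha(M)=-\int_0^1e^{-tM}Gs(x(t))\,dt .
\end{equation}
The matrix $-M$ ranges over the feedback class of the controllable pair $(-F,\G)$. Let $\mathcal K$ and $\delta$ be given by Theorem \ref{th:even}\,a) for this pair, $f=f_1$ and the data $(\omega,\eta)$. Let $c$ and $S$ be the maxima of $c(K)$ and $|s(x_0)|$ over $-M\in\mathcal K$, and take $\alpha>c$.

By Lemma \ref{lem:relay}, $\Delta_\alpha$ is continuous and $|s(x(t))|\le S$. By (\ref{yeq}) and Gronwall's inequality, $\dot y$ is bounded on $[0,1]$ uniformly in $\alpha$ and $M$. So there is $t_1\in(0,1)$, independent of $\alpha$ and $M$, such that $|x|\ge|y|\ge|y_0|/2$ on $[0,t_1]$. Put $t_\alpha=2S/((\alpha-c)|y_0|)$. Once $t_\alpha\le t_1$, Lemma \ref{lem:relay} gives $s(x(t))=0$ for all $t\ge t_\alpha$.

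Thus $\Delta_\alpha\to0$ uniformly as $\alpha\to\infty$, and (\ref{pert}) has a solution for all large $\alpha$. For this solution $y(1)=y_T$ and $s(x(1))=0$, so $v(1)=v_T$ as well.
\end{proof}

\noindent{\bf Example 2.} In the first example of \cite{Fominyh} the coordinate $x_1$ is actuated, $\dot x_2=x_1-x_2$, $\dot x_3=x_2$, and the initial point is $(-3,4,6)$. Here $d=2$, $q=1$ and $\xi=(-7,4)^\top$. Allow an arbitrary transversal plane and a large gain. By Theorem \ref{th:partial}, every value of $(x_2(T),x_3(T))$ is attained by a sliding motion. By the proof of Theorem \ref{th:full}\,a), the full states attained in this way form a null set. By Theorem \ref{th:reach}, every full state with $(x_1,x_2)\ne(0,0)$ is attained once the reaching phase is allowed.

\begin{remark}
The feedback gains and surfaces depend on the boundary data and on $T$. The construction uses high closed-loop frequencies, and we give no bound for $K$ or $\alpha$. In particular, the results do not decide solvability under a prescribed bound on the gain, or within a prescribed subfamily of surfaces. For odd dimension and $q=1$ we have shown that (\ref{main}) fails on an open set, but we have not described the solvable data exactly. These questions remain open.
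\end{remark}

\end{document}
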